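# A Short Proof That Minimum Spanning Trees Can Be Found in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettie and Ramachandran proved that a deterministic, comparison-based pointer-machine algorithm finds the minimum spanning tree of a connected graph with $n$ vertices, $m$ edges and distinct weights in time $O(\mathcal T^*(m,n))$, where $\mathcal T^*$ is the decision-tree complexity of the problem. We give a simpler proof. In place of contracting subgraphs of a corrupted graph, we cut the vertices into small disjoint clusters and slide one end of an outgoing edge to the root of its cluster, along lighter edges. All but a quarter of the edges either lie in a cluster or can be slid. The soft heap is replaced by a chain of sorted lists, which we analyze in full. Beyond textbook facts, the proof uses only the Fredman–Tarjan algorithm for dense graphs.

Key Words and Phrases: Decision trees, minimum spanning tree, pointer machine

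## 1. *Introduction*

Minimum spanning tree (MST) algorithms go back to Borůvka [1926]. Among deterministic algorithms that only compare edge weights, that of Fredman and Tarjan [1987] takes linear time on all but very sparse graphs, and that of Chazelle [2000b] takes $O(m\alpha(m,n))$ time. Pettie and Ramachandran [2002] then gave a pointer-machine algorithm running in $O(\mathcal T^*(m,n))$ time, where $\mathcal T^*(m,n)$ is the worst-case number of comparisons needed when all other computation is free. Recently Khanna et al. [2026] proved that $\mathcal T^*(m,n)=O(m)$. It is the Pettie–Ramachandran theorem that turns this bound into a linear-time algorithm, and later work invokes it for that purpose [Gholami et al. 2026].

This article gives a simpler proof of that theorem, in the same model. It uses neither Chazelle's bound on $\mathcal T^*$ nor that of Khanna et al. We keep the original plan: solve tiny subgraphs with precomputed decision trees, solve one dense instance, and repeat on a graph of half the size.

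The difficulty lies in producing these instances in linear time. The original proof grows overlapping subgraphs with the soft heap [Chazelle 2000a] and shows that each is contractible in a graph with corrupted weights. It then transfers the conclusion to the true weights by repeated use of a robust contraction lemma. The later expositions we know [Andersen 2008; Mareš 2008] take the same route, although the soft heap itself has been simplified [Kaplan et al. 2013; Brodal 2020]. We make three changes.

—*Sliding replaces robust contraction.* Moving an end of an edge along lighter edges preserves the MST. Moving just *one* end is enough, because a graph with a small vertex cover has few vertices after one Borůvka step. Each edge can therefore be left to the first cluster that meets it, and clusters never collide.

—*A weaker queue suffices.* We do not bound the number of raised keys. We count only the edges that remain in the queue at the end and were passed over for a key larger than their weight. This takes one short charging argument.

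—*There is no recurrence in $\mathcal T^*$.* The clusters of all rounds fit side by side in one graph with $n$ vertices and $m$ edges, so a standard adversary argument bounds their total cost.

Section 2 collects standard facts and analyzes the queue. Section 3 proves the sliding lemma and gives the partition procedure. Section 4 treats decision trees, and Section 5 gives the algorithm and the theorem. Section 6 supplies the table lookup on a pointer machine. Section 7 credits the sources of the ingredients.

## 2. *Preliminaries*

The input is a simple graph with $n$ vertices, $m\ge 3$ edges and distinct edge weights $w(e)$, which may only be compared. It need not be connected, but we assume it has no isolated vertices. We compute its minimum spanning forest (MSF). An edge keeps its identity and weight when its ends change, and $\mathrm{MSF}(G)$ denotes a set of edges. Intermediate graphs may have parallel edges. We write $\log x$ for $\max\{1,\log_2x\}$ and $\log^{(3)}$ for its third iterate.

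All time bounds are for a deterministic pointer machine [Tarjan 1979], whose memory consists of constant-size records that can be reached only by following pointers.

We use *Kruskal's criterion*: an edge is in the MSF if and only if no path of lighter edges joins its ends. In particular, if $H$ is any subgraph of $G$, deleting the edges of $H$ outside $\mathrm{MSF}(H)$ leaves $\mathrm{MSF}(G)$ unchanged.

2.1. BORŮVKA STEPS. A *Borůvka step* selects the lightest edge at each vertex and contracts the selected edges. It then removes loops, all but the lightest of each set of parallel edges, and isolated vertices. This takes linear time and leaves a simple graph. The old MSF consists of the selected edges together with the new MSF. Each new vertex is formed by contracting at least one edge, so the number of vertices drops by at least half.

2.2. GRAPHS WITH A SMALL VERTEX COVER. We quote one result, which the original proof also uses.

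THEOREM 2.1 [FREDMAN AND TARJAN 1987]. *The MSF of a graph with $\nu$ vertices and $\mu$ edges can be found in $O(\mu+\nu\log^{(3)}\nu)$ time.*

Their bound is $O(\mu\beta)$ for connected graphs, where $\beta$ is the least $i\ge1$ with $\log^{(i)}\nu\le\mu/\nu$. The form above follows by adding heavy dummy edges until the graph is connected and $\beta\le3$.

COROLLARY 2.2. *If every edge of a set $S$ has an end in the vertex set $Z$, then $\mathrm{MSF}(S)$ can be found in $O(|S|+|Z|\log^{(3)}|Z|)$ time.*

PROOF. Perform one Borůvka step on the graph formed by $S$. Each remaining vertex contains a contracted edge, and hence a vertex of $Z$. So at most $|Z|$ vertices remain, and Theorem 2.1 applies. □

2.3. A QUEUE OF BUNDLES. A *bundle* is a nonempty list of edges with a common *key*. The queue consists of lists $L_0,L_1,\ldots$ of bundles, each sorted by key and created when first needed. The capacity of $L_j$ is the even number
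$$k_j=4(j+1)(j+2).$$
The choice is made so that $\sum_j 1/k_j=1/4$ and $\sum_j k_j/2^j<\infty$. Figure 1 gives the operations. The key of an edge starts at its weight and never decreases.

```
Insert(e)
    Add(0, the bundle {e} with key w(e))

Add(j, B)
    Put B into L_j in sorted position
    If L_j now holds k_j bundles B_1, B_2, ... (in order), compact it:
        Empty L_j
        For i = 1, ..., k_j/2: append B_{2i-1} to B_{2i}, which keeps its key
        For i = 1, ..., k_j/2: Add(j+1, B_{2i})

Extract()
    Remove one edge from a bundle of smallest key in the queue
    Discard the bundle if it is now empty
    Return the edge and the key
```

FIG. 1. The queue.

*Definition* 2.3. Fix a finite sequence of operations on an initially empty queue. An edge $e$ is *bad* if it is inserted, is never extracted, and some Extract after its insertion returns a key larger than $w(e)$.

LEMMA 2.4. *A sequence with $N$ insertions has at most $N/4$ bad edges. It can be executed, and its bad edges then listed, in $O(N+1)$ time.*

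PROOF. By induction on $j$, at most $N/2^j$ bundles ever enter $L_j$, and each has at most $2^j$ edges. Hence $L_j$ is compacted at most $N/(2^jk_j)$ times.

At each moment let $\tau$ be the largest key returned by a *future* Extract, or $-\infty$ if there is none. Call an edge in the queue *low* if its key is less than $\tau$. A bad edge is low when it enters the queue and is not low at the end. It cannot stop being low during an Extract: the key returned is at most its own, hence less than $\tau$, so $\tau$ does not change. It therefore stops being low when a compaction raises its key. It then lies in a bundle $B_{2i-1}$ with
$$\mathrm{key}(B_{2i-1})<\tau\le \mathrm{key}(B_{2i}).$$
Since the list is sorted, each compaction has at most one such $i$. The number of bad edges is thus at most
$$\sum_{j\ge0} 2^j\cdot\frac{N}{2^jk_j}=\frac N4 .$$

For the time bound, keep for each $j$ a pointer to the list among $L_j,L_{j+1},\ldots$ with the smallest first key. Pointer $0$ locates the bundle for Extract. When a bundle enters or leaves $L_j$, recompute pointers $j,j-1,\ldots,0$ in this order, each in constant time. A bundle then costs $O(k_j)$ during its stay in $L_j$, for a total of $O(\sum_j k_jN/2^j)=O(N)$. The remaining work is constant per operation. To list the bad edges, record the operations and scan the record backwards while maintaining $\tau$. □

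## 3. *Sliding and Partitioning*

3.1. A SLIDING LEMMA. To *slide* an edge $(x,y)$ from $x$ to $z$ is to replace its end $x$ by $z$.

LEMMA 3.1. *Let $I$ be a set of edges of $G$. Obtain $G'$ by sliding any number of edges outside $I$, each once. Suppose that whenever $e$ is slid from $x$ to $z$, some path in $I$ from $x$ to $z$ has no edge heavier than $e$. Then $\mathrm{MSF}(G')=\mathrm{MSF}(G)$.*

PROOF. For every $t$, the edges of weight at most $t$ have the same connected components in $G$ and $G'$. Indeed, if a slid edge is among them, then so is the path joining its old and new ends, and that path is present in both graphs. By Kruskal's criterion, $e$ is in the MSF exactly when the number of these components drops at $t=w(e)$. □

3.2. GROWING THE CLUSTERS. The procedure in Figure 2 divides the vertices into disjoint *clusters* of at most $r$ vertices. An edge is inserted only when the first of its ends is marked. We call that end its *tail* and the other its *head*.

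```
Partition(G, r)
    Unmark all vertices
    While there is an unmarked vertex z
        Start an empty cluster C and an empty queue
        Visit(z)
        While |C| < r and the queue is not empty
            Extract an edge, and let z be its head
            If z is unmarked then Visit(z)
        Declare z the root of C

Visit(z)
    Mark z and add it to C
    Insert every edge from z to an unmarked vertex
```

FIG. 2. Growing the clusters.

The head of an edge is unmarked at insertion, so it cannot lie in an earlier cluster. Consequently every extracted edge has both ends in the current cluster. Note that the root is the *last* value of $z$.

LEMMA 3.2. *Let $e$ be an edge that remains in the queue when cluster $C$ is finished and is not bad. Then a path within $C$, with no edge heavier than $e$, joins the tail of $e$ to the root of $C$.*

PROOF. Let $z_0$ be the first vertex of $C$. For $i=1,\ldots,s$, let the $i$th Extract return the edge $f_i$, with head $z_i$, and the key $t_i$. The root is $z_s$. We claim that

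> $z_{i-1}$ and $z_i$ are joined within $C$ by edges of weight at most $t_i$.

Use induction on $i$. Let $h<i$ be the number of extractions before $f_i$ was inserted, so that its tail is $z_h$. For $h<g<i$, the edge $f_i$ was in the queue during the $g$th Extract. Its key never decreases, so $t_g\le t_i$. By induction, $z_{i-1}$ is joined to $z_h$ within $C$ by edges of weight at most $t_i$. The edge $f_i$ joins $z_h$ to $z_i$, and $w(f_i)\le t_i$. This proves the claim.

Now let $h$ be the number of extractions before $e$ was inserted. Its tail is $z_h$, and since it is not bad, $t_g\le w(e)$ for all $g>h$. Apply the claim for $i=h+1,\ldots,s$. □

LEMMA 3.3. *Let $G$ be a simple graph with $\nu$ vertices and $\mu$ edges, and let $r\ge1$ be an integer. In $O(\nu+\mu)$ time, with a constant independent of $r$, we can slide edges of $G$ without changing its MSF, so that its edges fall into three disjoint classes:*

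(*a*) *the edges of vertex-disjoint simple subgraphs $C_1,\ldots,C_k$, each with at most $r$ vertices;*

(*b*) *a set $S$ with a vertex cover of size at most $\nu/r$;*

(*c*) *a set $M$ of at most $\mu/4$ edges.*

PROOF. Run Partition, and let the $C_i$ be the subgraphs induced by the clusters. An edge between two clusters is never extracted, so it is left in the queue of the cluster containing its tail. Put it in $M$ if it is bad. Otherwise put it in $S$ and slide it from its tail to the root of that cluster. By Lemmas 3.2 and 3.1, with $I=\bigcup_iE(C_i)$, the MSF is unchanged.

A cluster that finishes with a nonempty queue has exactly $r$ vertices. There are at most $\nu/r$ such clusters, and their roots cover $S$. There are $\mu$ insertions in all, so Lemma 2.4 gives (c) and the running time. □

## 4. *Decision Trees*

An *MSF decision tree* for a fixed graph $H$ is a binary tree whose internal nodes compare two edge weights and whose leaves name sets of edges. It is *correct* on an ordering of the edges by weight if that ordering leads to a leaf naming the MSF.

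For a nonempty set $\Pi$ of orderings, let $d(\Pi)$ be the least depth of a tree correct on all of $\Pi$. If all orderings in $\Pi$ give the same MSF, then $d(\Pi)=0$. Otherwise
$$d(\Pi)=1+\min_{e,f}\ \max\{d(\Pi_{e<f}),\,d(\Pi_{f<e})\},\tag{1}$$
where the minimum is over comparisons that split $\Pi$ into two nonempty parts $\Pi_{e<f}$ and $\Pi_{f<e}$. Let $\mathcal T^*(H)$ be the value of $d$ on the set of all orderings. Let $\mathcal T^*(m,n)$ be the maximum of $\mathcal T^*(H)$ over all simple graphs with $m$ edges and $n$ vertices.

LEMMA 4.1. *If $3\le m\le\binom n2$, then $\mathcal T^*(m,n)\ge(m-1)/2$.*

PROOF. On the vertices $1,\ldots,n$, take the first $m$ edges of the sequence $12,13,23,14,24,34,\ldots$. All but at most one lie on a cycle. Follow any ordering down a correct tree. Each edge on a cycle must be compared along the way. Otherwise we could make it the lightest edge, or the heaviest, and reach the same leaf with two different MSFs. A comparison involves only two edges. □

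LEMMA 4.2. *Let $m\le\binom n2$. If simple graphs $C_1,\ldots,C_k$ have at most $n$ vertices and $m$ edges in total, then $\sum_i\mathcal T^*(C_i)\le\mathcal T^*(m,n)$.*

PROOF. Extend their disjoint union to a simple graph $H$ with exactly $n$ vertices and $m$ edges. Consider the orderings that begin with the edges of $C_1$, continue with those of $C_2$, and so on, and end with the added edges in a fixed order. For these orderings Kruskal's criterion gives $\mathrm{MSF}(H)\cap E(C_i)=\mathrm{MSF}(C_i)$.

Walk down an optimal tree for $H$, keeping for each $i$ the set $\Pi_i$ of orderings of $E(C_i)$ consistent with the answers so far. If a comparison splits some $\Pi_i$ into two nonempty parts, take the part with the larger value of $d$. Any other comparison has a forced answer. By (1), each step lowers $\sum_id(\Pi_i)$ by at most one.

This sum starts at $\sum_i\mathcal T^*(C_i)$. Every choice of one ordering from each final $\Pi_i$ leads to the leaf we reach, so all orderings in $\Pi_i$ agree on $\mathrm{MSF}(C_i)$. The sum therefore ends at zero, and the walk has at least $\sum_i\mathcal T^*(C_i)$ steps. □

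From now on $r=\lceil\log^{(3)}n\rceil$, where $n$ refers to the original input. Optimal trees for graphs this small can be tabulated. The routine details of the next lemma are in Section 6.

LEMMA 4.3. *After $O(n)$ preprocessing, the MSFs of any collection of simple graphs $C$, each with at most $r$ vertices, can be found in time*
$$O\Big(\sqrt n+\sum_C\big(|V(C)|+|E(C)|+\mathcal T^*(C)\big)\Big).$$

## 5. *The Algorithm and Its Analysis*

After the preprocessing of Lemma 4.3, run the following loop. We call each iteration a *round*.

```
F := ∅
While G has an edge
    1. Perform four Borůvka steps, adding the selected edges to F
    2. Apply Lemma 3.3 to G, obtaining C_1, ..., C_k, S and M
    3. Delete the edges of each C_i outside MSF(C_i)     (Lemma 4.3)
    4. Delete the edges of S outside MSF(S)              (Corollary 2.2)
Return F
```

Every step preserves $F\cup\mathrm{MSF}(G)$, so the output is correct. Steps 2–4 preserve connected components, so no round starts with an isolated vertex.

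LEMMA 5.1. *A round that starts with $\mu$ edges ends with at most $\mu/2$ edges and takes $O(\mu+\sqrt n+\sum_i\mathcal T^*(C_i))$ time.*

PROOF. The round starts with at most $2\mu$ vertices, so Step 1 leaves $\nu\le\mu/8$ vertices. The surviving edges are those of the forest $\bigcup_i\mathrm{MSF}(C_i)$, the forest $\mathrm{MSF}(S)$, and $M$. They number at most $\nu+\nu+\mu/4\le\mu/2$.

Steps 1 and 2 take $O(\mu)$ time, and Step 3 is covered by Lemma 4.3. Step 4 takes $O(\mu+(\nu/r)\log^{(3)}n)=O(\mu)$ time. □

LEMMA 5.2. *The subgraphs $C_i$ of all rounds have at most $n$ vertices and $m$ edges in total, counted with multiplicity.*

PROOF. Let $F$ be the final output, and let $\nu_j$ be the number of vertices after Step 1 of round $j$. Each of these vertices was formed by contracting at least one edge of $F$ in that round. Hence $\sum_j\nu_j\le|F|<n$, which bounds the vertices.

Step 3 either deletes or keeps each edge of a $C_i$. Over all rounds it deletes at most $m-|F|$ edges. In round $j$ it keeps at most $\nu_j$, so over all rounds it keeps at most $|F|$. □

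By Lemma 5.1 there are $O(\log m)$ rounds, and their edge counts sum to at most $2m$. The total time is therefore
$$O\Big(n+m+\sqrt n\log m+\sum_C\mathcal T^*(C)\Big),$$
where $C$ ranges over the subgraphs of all rounds. The last sum is at most $\mathcal T^*(m,n)$ by Lemmas 5.2 and 4.2. Since $n\le2m$, the other terms are $O(m)$, which is $O(\mathcal T^*(m,n))$ by Lemma 4.1. This proves the theorem of Pettie and Ramachandran.

THEOREM 5.3. *A single deterministic, comparison-based pointer-machine algorithm finds, in $O(\mathcal T^*(m,n))$ time, the MSF of every simple graph with $n$ vertices, $m\ge3$ edges, distinct weights and no isolated vertices.*

## 6. *Table Lookup on a Pointer Machine*

The queue and the partition procedure use only linked lists, marks and counters. It remains to prove Lemma 4.3 without indexing into arrays.

PROOF OF LEMMA 4.3. Compute $r$ in $O(n)$ time by repeatedly halving lists. Encode a simple graph on at most $r$ vertices by numbering its vertices and listing the two ends of each edge. This gives a string of length less than $r^2$ over $\{1,\ldots,r\}$. Build the trie of all strings of such lengths. At each node that encodes a simple graph, store one record per edge, and an optimal decision tree whose nodes refer to these records.

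We find each tree by evaluating (1) recursively. The recursion has depth at most $r^4$, since no pair of edges is compared twice on a path. Each call makes at most $r^4$ further calls and inspects at most $(r^2)!$ orderings. The trie has at most $r^{r^2}$ nodes. Even if all data are kept in lists, the construction takes $2^{O(r^5)}=O(\sqrt n)$ time.

Given a collection of graphs, write down their strings, representing each symbol as a pointer to one of $r$ buckets. Send all the strings down the trie together. At a node, leave behind the strings that end there, and drop each other string into the bucket named by its next symbol. Then traverse the list of buckets alongside the list of children, emptying each bucket into the corresponding child. This costs $O(1)$ per string and per symbol. It also costs $O(r)$ per trie node, which is $O(\sqrt n)$ in all.

Finally, take each graph $C$ in turn. Make the edge records at its trie node point to the edges of $C$, and follow the stored decision tree. This yields $\mathrm{MSF}(C)$ in $O(1+|E(C)|+\mathcal T^*(C))$ time. □

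## 7. *Discussion*

The closest earlier work is that of Pettie and Ramachandran [2002]. From it we take the division into tiny instances, a dense instance and a set of postponed edges. The choice of $r$, the precomputation of optimal trees and the idea of Lemma 4.1 also come from there. Growing trees up to a size limit is due to Fredman and Tarjan [1987], and doing so with an approximate queue is due to Chazelle [2000b]. The batched lookup of Section 6 is a variant of the method of Buchsbaum et al. [1998].

The queue is a stripped-down relative of the soft heap, built from known parts. Shared keys and the pointers to suffix minima come from Chazelle [2000a]. Halving a full sorted buffer is the compaction step of quantile sketches [Munro and Paterson 1980], and capacities that grow with the level appear in Karnin et al. [2016]. The closest data structure is the soft sequence heap of Brodal [2020], which also merges neighbors in sorted lists and uses the disjointness of the affected key intervals. Its error analysis tracks witness sets and intervals through the operations. Lemma 2.4 avoids that bookkeeping by measuring keys against the largest key still to be extracted.

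Moving the ends of an edge along lighter edges is not new either. In particular, Khanna et al. [2026] project both ends of an edge to selected vertices along lighter edges; see the account in Zadeh [2026, Sect. 3.1]. What we add is the use of one-ended slides in this reduction, through Corollary 2.2 and Lemma 3.2. They remove the need for corrupted graphs, contractibility, overlapping components and the deletion of edges during the partition.

The adversary in Lemma 4.2 is the standard one for direct sums of decision trees, and Zadeh [2026, Corollary 4] applies it to spanning trees. Together with the count in Lemma 5.2, it replaces the transformation of decision trees into canonical form and the recurrence in Section 5.1 of the original article.

## 8. *Conclusion*

We have shown that the reduction of the MST problem to tiny instances follows from two short arguments. A compaction carries at most one bundle across any given threshold, and an edge that was never passed over can slide to the last vertex reached. The resulting algorithm still precomputes decision trees and still calls the Fredman–Tarjan algorithm. It would be interesting to remove the latter call without lengthening the proof.
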